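\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\poly}{poly}

\title{Conditional lower bounds for learning bounded-width quantum Hamiltonians from single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

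\begin{document}
\maketitle

\begin{abstract}
Narayanan's algorithm learns a bounded-degree Hamiltonian with $m$ terms to error $\eps$, from single-qubit measurements of its Gibbs state at inverse temperature $\beta$, in time $m^{O(1)}(1/\eps)^{O(\beta^2)}$. We show that an exponent polynomial in $\beta$ is unavoidable for such algorithms on the larger class of local Hamiltonians of bounded width (bounded total interaction strength at each qubit). Unless SAT has randomized quasi-polynomial time algorithms, none of them runs in time $m^{O(1)}e^{\poly(\beta)}(1/\eps)^{O(\beta^\kappa)}$ with $\kappa<1/3$. This holds even if only one coefficient is unknown and its term commutes with the Hamiltonian. For that one-coefficient problem we give an algorithm with exponent $O(\beta)$, and we show that $e^{O(\beta)}/\eps^2$ copies suffice given either entangling measurements or unlimited time. The case of constant degree remains open.
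\end{abstract}

\section{Introduction}

In Hamiltonian learning, one receives copies of the Gibbs state $\rho\propto e^{-\beta H}$ of a local Hamiltonian with $m$ known terms, and must estimate their coefficients to error $\eps$. This paper is about how the parameters $\beta$ and $\eps$ interact in the cost of that task.

\paragraph{Prior work:}
Anshu, Arunachalam, Kuwahara, and Soleimanifar~\cite{AAKS} showed that polynomially many copies suffice if computation is free. Haah, Kothari, and Tang~\cite{HKT} found an optimal algorithm at high temperature, and proved that $e^{\Omega(\beta)}/(\beta\eps)^2$ copies are needed in general. The first efficient algorithm at low temperature, due to Bakshi, Liu, Moitra, and Tang~\cite{BLMT}, takes time $m^{O(1)}(1/\eps)^{e^{O(\beta)}}$ on interaction graphs of bounded degree. Narayanan~\cite{Nar} lowered the exponent of $1/\eps$ to $O(\beta^2)$ with a better flat polynomial approximation of the exponential. Both algorithms use the state only to estimate Pauli expectation values, so they measure one qubit at a time.

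Later work removed $\beta$ from the exponent under geometric assumptions. On lattices, Chen, Anshu, and Nguyen~\cite{CAN} and Bergamaschi~\cite{Ber} use $e^{\poly(\beta)}\eps^{-2}$ copies, and Yang~\cite{Yan} uses $e^{O(\beta)}\eps^{-2}$ copies, all up to logarithmic factors. These algorithms make joint measurements on regions that grow with $\beta$ and $1/\eps$, and~\cite{CAN} asks whether measurements of constant size would do. On chains, Kim and Garc\'ia-Pintos~\cite{KG} reach the $\eps^{-2}$ rate with Pauli measurements. This leaves the following question about the shape of the bound in~\cite{Nar}.

\begin{question}
If an efficient algorithm measures one qubit at a time and has no geometry to rely on, must its exponent of $1/\eps$ grow with $\beta$?
\end{question}

\paragraph{Our work.}
For Hamiltonians of bounded width, and under a standard complexity assumption, we show that it must: the exponent cannot be $O(\beta^\kappa)$ for any $\kappa<1/3$. We know of no earlier lower bound for Hamiltonian learning in which this exponent grows with $\beta$. The closest hardness results are those of Montanari~\cite{Mon} and of Bresler, Gamarnik, and Shah~\cite{BGS}, where a classical learner is told only the expectation values of the terms. Our learner sees the full outcomes of adaptively chosen measurements.

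\subsection{Problem Statement}

\begin{defn}[Width]
Write a Hamiltonian in the Pauli basis as $H=\sum_P h_PP$. It is \emph{$k$-local} if each $P$ that occurs acts on at most $k$ qubits. Its \emph{width} is the maximum, over qubits, of the sum of $|h_P|$ over the strings $P$ acting on that qubit.
\end{defn}

The low-interaction Hamiltonians of~\cite{Nar} have constant locality and width. Bounded width also allows a qubit to take part in many weak terms.

\begin{defn}[Single-qubit algorithm]
A \emph{single-qubit algorithm} is a classical randomized algorithm that may measure each qubit of each copy once, in any basis. The order and the bases may depend on all earlier outcomes.
\end{defn}

We prove our lower bound for a very special case of Hamiltonian learning.

\begin{problem}\label{prob}
The input consists of $\beta\ge1$, $\eps\in(0,1/2)$, a $k$-local Hamiltonian $H_0$ of width at most $1$ with $m$ Pauli terms, and a Hermitian operator $E$ on at most $k$ qubits with
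\[E^2=I,\qquad \tr E=0,\qquad [E,H_0]=0.\]
Given copies of $\rho\propto e^{-\beta(H_0+\lambda E)}$ for an unknown $\lambda\in[-1,1]$, estimate $\lambda$ to error $\eps$ with probability at least $2/3$.
\end{problem}

An algorithm that learns all Pauli coefficients of $k$-local Hamiltonians of bounded width also solves Problem~\ref{prob}, after changing $\beta$ and $\eps$ by constant factors.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
There are absolute constants $k,C,c>0$ such that the following holds for all large $n$. Write $L=\log(1/\eps)$, and suppose that
\begin{equation}\label{eq:range}
\beta\ge\log^6 n\qquad\text{and}\qquad \beta^2\le L\le n.
\end{equation}
Suppose a single-qubit algorithm solves Problem~\ref{prob} for these $\beta,\eps$ and all $m\le n^C$, in time $T$, from at most
\[(1/\eps)^{c\,\beta^{1/3}/\log^{5/3}L}\]
copies. Then satisfiability of Boolean formulas of size $n$ can be decided in randomized time $T\cdot(1/\eps)^{O(1)}$.
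\end{theorem}

\begin{corollary}\label{cor:main}
Let $k$ be as in Theorem~\ref{thm:main}, and consider single-qubit algorithms for Problem~\ref{prob}.
\begin{enumerate}
\item If one runs in time $m^{O(1)}e^{\poly(\beta)}(1/\eps)^{O(\beta^\kappa)}$ with $\kappa<1/3$, then SAT can be solved in randomized quasi-polynomial time.
\item If one runs in time $\exp(e^{\beta^{1/7}})\cdot(m/\eps)^{O(1)}$, then SAT can be solved in randomized time $2^{n^{o(1)}}$.
\end{enumerate}
\end{corollary}

By the second part, if SAT is that hard, then taking $\beta$ out of the exponent brings back a doubly exponential dependence on a power of $\beta$. The next theorem shows that the exponent for Problem~\ref{prob} is indeed polynomial in $\beta$, and that the restrictions on time and on measurements are both needed.

\begin{theorem}\label{thm:upper}
For each fixed $k$, Problem~\ref{prob} can be solved in each of the following ways.
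\begin{enumerate}
\item By a single-qubit algorithm, with $(e^\beta/\eps)^{O(\beta)}$ copies and time $m^{O(1)}(e^\beta/\eps)^{O(\beta)}$.
\item By a single-qubit algorithm, with $e^{O(\beta)}/\eps^2$ copies and no bound on time.
\item By a quantum algorithm, with $e^{O(\beta)}/\eps^2$ copies and time $\poly(m,e^\beta,1/\eps)$.
\end{enumerate}
\end{theorem}

These results have three limits. First, a constant number of qubits in our hard instances take part in up to $O(\log\frac1\eps)$ terms, although all the others have bounded degree. So we do not rule out a better exponent for algorithms that exploit constant degree, which is the setting of~\cite{Nar}. Second, $\beta$ and $1/\eps$ grow together in~\eqref{eq:range}, and we claim nothing about the limit $\eps\to0$ at fixed $\beta$. Third, a gap remains between the exponents $\beta^{1/3}$ and $\beta$.

\subsection{Technical Overview}

Our Hamiltonian has a distinguished qubit, the \emph{switch}, with value $s\in\{0,1\}$, and $\lambda$ is the field on it. The odds of $s=1$ are $e^{-2\beta\lambda}$ times a ratio of two partition functions. We put an extra factor $1+\gamma$ in this ratio, where $\gamma>0$ exactly when a given formula is satisfiable, and we choose $\lambda$ to cancel it. If the measurement outcomes can be simulated without knowing $\gamma$, then learning $\lambda$ decides the formula.

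\paragraph{Erasures.}
By encoding each qubit in a block of constant size, we may assume that the learner sees only a random subset of the qubits, of small constant density.

\paragraph{Rings.}
We couple the switch weakly to one particle on a ring. Three registers $(t,u)$ sit far apart along the ring, each bit split into $R$ secret shares. On passing a register, the particle picks up a phase proportional to $t+su$. The learner may see these three sums, and may read the register at which it finds the particle. Since there is only one particle, it cannot read a second register. We find a function of the three registers whose conditional mean, given all of this, is exactly $s$. Tilting the law of the registers by that function therefore looks like a field on the switch.

The identity fails when a sum takes its largest value. On a ring of length about $R$, that event has Boltzmann weight about $e^{-\beta/R^2}$. The secret sharing fails with probability about $e^{-R}$. Balancing the two gives $R\approx\beta^{1/3}$.

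\paragraph{Amplification.}
We attach $W$ rings to the switch, each with strength about $1/W$, and combine them with the multilinear majority polynomial. This polynomial is flat to order $W/2$ at $(0,\dots,0)$ and at $(1,\dots,1)$. As a result the error falls to $e^{-\Omega(RW)}$, while the imitated field has size $W^{-O(W)}$. The ratio $R/\log W$ becomes the exponent of $1/\eps$.

\paragraph{Hiding the formula.}
The tilt must be applied only when the formula is satisfiable, without revealing whether it is. A classical part of the Hamiltonian does this by running a secure multiparty protocol. A party counts as corrupted if it suffers a thermal fault or if the learner sees too much of it.

\section{Preliminaries}

We treat real arithmetic as exact. Rounding the Hamiltonian below to $\poly(n)$ bits, before it is encoded, changes its Gibbs state negligibly.

\subsection{Erasures}

For $p\in(0,1)$, the \emph{$p$-view} of a state $\rho$ consists of a random set $S$, containing each qubit independently with probability $p$, together with the reduced state $\rho_S$. The next lemma is a form of quantum data hiding~\cite{DLT}.

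\begin{lemma}\label{lem:hide}
For each $p\in(0,1)$, there are Hermitian operators $\tilde X,\tilde Y,\tilde Z$ on a constant number of qubits that obey the Pauli multiplication rules and have the following property. Let $\tilde H$ be obtained from $H$ by replacing every qubit by such a block, and $X,Y,Z$ by $\tilde X,\tilde Y,\tilde Z$. Then any single-qubit algorithm on copies of the Gibbs state of $\tilde H$ can be simulated exactly by a measurement of equally many $p$-views of the Gibbs state $\rho$ of $H$.

If the states on $S$ are given explicitly as tensor products of states on at most $j$ qubits, this measurement can be simulated classically with overhead $2^{O(j)}$ times a polynomial in the number of qubits.
\end{lemma}

\begin{proof}
The product states of three qubits form a variety of dimension $3$ in a projective space of dimension $7$. Since $3+3<7$, almost every $4$-dimensional linear subspace contains no product state. So there is a three-qubit unitary $U$ for which no eigenspace of $U(P\otimes I\otimes I)U^\dagger$, for $P\in\{X,Y,Z\}$, contains a product state. By compactness, the expectations of these three operators in product states are bounded in absolute value by a constant less than $1$. Let $\tilde X,\tilde Y,\tilde Z$ be their $h$-th tensor powers, where $h\equiv1\pmod 4$. These obey the Pauli rules. For large $h$, their expectations in any product state form a vector $v$ of length at most $p$.

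Given a state $\omega$ on $S$, form an operator $\mathcal D_S(\omega)$ on all the blocks as follows. Expand $\omega$ in Pauli strings, replace each factor $P\ne I$ by $\tilde P/p$, put the identity on all other blocks, and scale to trace $1$. Then $\BE_S\,\mathcal D_S(\rho_S)$ is the Gibbs state of $\tilde H$. In a product state whose blocks have vectors $v_i$, the expectation of $\mathcal D_S(\omega)$ is a positive constant times
\[\tr\Big(\omega\bigotimes_{i\in S}\big(I+p^{-1}v_i\cdot(X,Y,Z)\big)\Big),\]
and each factor in the tensor product is positive semidefinite.

We may assume that the algorithm measures every qubit, so that each transcript is a product state. The Born rule applied to the operators $\mathcal D_S(\omega)$ then defines a measurement of the views, and its outcome has the correct law. The last claim holds because $\mathcal D_S$ preserves tensor products.
\end{proof}

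\subsection{Secure Computation}

We use the theorem of Ben-Or, Goldwasser, and Wigderson~\cite{BGW}, which is proved in full in~\cite{AL}. Its broadcast channel can be implemented by deterministic Byzantine agreement~\cite{GM}.

\begin{theorem}[\cite{BGW,AL}]\label{thm:bgw}
Consider a Boolean circuit that takes an input from, and gives an output to, each of $3n+1$ parties. In polynomial time, one can construct a synchronous protocol for it over private pairwise channels, in which each party is a Boolean circuit with random bits, with the following property.

For every adversary that controls a fixed set $B$ of at most $n$ parties, there is a simulator, running in polynomial time with the adversary as a black box. It chooses inputs for $B$ without seeing the other inputs, receives the resulting outputs of $B$, and produces a transcript for the adversary. For all honest inputs, this transcript and the honest outputs have exactly the same joint law as in the real protocol.
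\end{theorem}

Let $G=A_5$ and $\tau=(1\,2\,3)$. We encode a bit $x$ by $\tau^x$, and read every element other than $\tau$ as $0$.

\begin{proposition}[\cite{MR}]\label{prop:group}
Every function $G^j\to G$ can be written as a product of its arguments (with repetitions) and constants.
\end{proposition}

Hence a Boolean circuit with random bits can be converted, with constant overhead, to a circuit over $G$ with four kinds of gates: constant, uniformly random, copy, and product. Each gate has at most two outgoing wires. Unbiased bits are available because $|G|$ is even.

\section{Hamiltonian Construction}

\subsection{Main Theorem}

This section proves the following statement about $p$-views.

\begin{theorem}\label{thm:view}
There is an absolute constant $p>0$ for which the following holds. Fix a constant $C_0\ge1$, let $n$ be large, assume~\eqref{eq:range}, and set $b=\beta/C_0$. From a formula $\varphi$ of size $n$, one can construct in time $n^{O(1)}$ a Hamiltonian $H$ with the following properties.
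\begin{enumerate}
\item Its locality and width are bounded by absolute constants. It commutes with the value $s\in\{0,1\}$ of one qubit, the switch. The switch is in $O(L)$ terms, and every other qubit is in $O(1)$ terms.
\item There is a number $\gamma$, equal to $0$ if $\varphi$ is unsatisfiable and in $[\sqrt\eps,1]$ otherwise, such that the $p$-view of the state proportional to $(1+\gamma)^{-s}e^{-bH}$ can be sampled to trace distance
\[\eps^{\Omega(\beta^{1/3}/\log^{5/3}L)}.\]
The sampler is classical, is not given $\gamma$, and takes expected time $(1/\eps)^{O(1)}$. It outputs $S$ and a tensor product of states on $O(\sqrt\beta)$ qubits each.
\end{enumerate}
\end{theorem}

Let $W$ be the largest odd integer that is at most $L/(10\log L)$, and let $q$ be the power of two in $[W,2W)$. Let $R$ be an odd integer nearest to $(b/\log^2q)^{1/3}$, and set
\[Q=3\log_2(2q)+1,\qquad \ell=QR,\qquad D=(64q^3)^W.\]
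From~\eqref{eq:range} we get
\begin{equation}\label{eq:params}
R=\omega(\log n),\qquad b/\ell^2=\Theta(R),\qquad W,q,\ell\le L\le n,\qquad D\le e^{0.3L},
\end{equation}
and $RW=\Theta(L\beta^{1/3}/\log^{5/3}L)$. So we need trace distance $e^{-\Omega(RW)}$. Note that $e^{-\Omega(R)}$ absorbs any factor $n^{O(1)}$.

\subsection{The Polynomial}

A \emph{register} is a pair $(t,u)\in\{0,\dots,q-1\}\times\{0,1\}$. Define $\xi(t,u)=(-1)^u(2t+1)$.

\begin{proposition}\label{prop:xi}
Let $(t,u)$ be uniform and $s\in\{0,1\}$. Then $\BE[\xi\mid t+su=v]=s$ for all $0\le v<q$.
\end{proposition}

\begin{proof}
If $s=0$, then $u$ stays uniform, and the mean is $0$. If $s=1$ and $v=0$, then $t=u=0$ and $\xi=1$. If $s=1$ and $0<v<q$, the mean is $\frac12\big((2v+1)-(2v-1)\big)=1$.
\end{proof}

For odd $j$, let $\Maj_j$ be the multilinear polynomial that equals the majority function on $\{0,1\}^j$.

\begin{proposition}\label{prop:maj}
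For each $s\in\{0,1\}$, there are numbers $|c_J|\le2^j$ such that
\[\Maj_j(x)-s=\sum_{J\subseteq[j],\ |J|>j/2}c_J\prod_{i\in J}(x_i-s).\]
\end{proposition}

\begin{proof}
Expand around $(s,\dots,s)$. The coefficient of $J$ is a signed sum of $\Maj_j-s$ over the $2^{|J|}$ Boolean points that equal $s$ outside $J$. All these values vanish when $|J|<j/2$.
\end{proof}

Let $z=(z_1,\dots,z_W)$, where each $z_i$ is a triple of registers, written in binary as $Q-1$ bits $z_{i,j}$. Let $\chi(z_i)$ be $\Maj_3$ applied to the three values of $\xi$, and define
\[\Phi(z)=\Maj_W\big(\chi(z_1),\dots,\chi(z_W)\big).\]
Both functions are integer-valued, with $|\chi|\le28q^3$ and $|\Phi|\le\prod_i(2|\chi(z_i)|+1)\le D$. Dynamic programming computes $\Phi$ in polynomial time.

Pad $\varphi$ to $n$ variables, and let $M$ be its number of satisfying assignments. Consider bit strings $w=(x,\nu,z)$, where $x\in\{0,1\}^{n+1}$ and $0\le\nu<2D$. Set $\acc(w)=1$ in the following two cases, and $\acc(w)=0$ otherwise:
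\begin{itemize}
\item $x=0^{n+1}$ and $\nu<D$;
\item $x=(1,x')$, where $x'$ satisfies $\varphi$, and $\nu<D+\Phi(z)$.
\end{itemize}
For uniform $w$,
\begin{equation}\label{eq:tilt}
\BP[\acc=1\mid z]=\alpha\big(1+\gamma\Phi(z)\big),\qquad\text{where}\quad \alpha=\frac{M+1}{2^{n+2}},\quad \gamma=\frac{M}{(M+1)D}.
\end{equation}
This is the number $\gamma$ of Theorem~\ref{thm:view}. It vanishes if $M=0$, and otherwise $\gamma\ge1/(2D)\ge\sqrt\eps$.

\subsection{The Hamiltonian}

We define $H=H_{\rm cl}+\sum_{i=1}^WH_i$, where $H_{\rm cl}$ is diagonal and $H_i$ describes ring $i$.

\paragraph{The classical part.}
The idea of letting an observer corrupt a few parties of a secure protocol comes from~\cite{IKOS}. Inside each party we use a private circuit~\cite{ISW}, with shares in $A_5$ as in~\cite{MV} and with Kilian's rerandomization~\cite{Kil}.

Each of $3n+1$ parties draws a uniform string, and $w$ is the XOR of these strings. The parties run the protocol of Theorem~\ref{thm:bgw}, which gives $\acc(w)$ to everyone and $z_i$ to party $i$, for $i\le W$. We write each party as a circuit over $G$. Every party outputs its \emph{verdict} $\tau^{\acc}$. Party $i\le W$ also outputs the $Q$ elements $g_{j-1}^{-1}g_j$, for $1\le j\le Q$, where
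\[g_0=g_Q=1\qquad\text{and}\qquad g_j=\tau^{z_{i,j}}\quad(0<j<Q).\]
Each output element is a copy gate with no outgoing wire. Each element of a message is a copy gate of the sender, whose one outgoing wire belongs to the receiver.

Next we split all values into shares. A \emph{row} is a list of variables $a_1,\dots,a_R\in G$, and its \emph{value} is $a_1\cdots a_R$. To \emph{refresh} a row, draw uniform variables $r_1,\dots,r_{R-1}\in G$, put $r_0=r_R=1$, and form the new row $a'_j=r_{j-1}^{-1}a_jr_j$. Each wire becomes a \emph{strip} of $R$ successive refreshes. Each gate produces a \emph{gate row} from the last rows of its incoming strips:
\begin{itemize}
\item a constant $g$ gives $(g,1,\dots,1)$, and a random gate gives $R$ uniform elements;
\item a copy gate performs one refresh;
\item a product gate concatenates its two input rows into $d_1,\dots,d_{2R}$, and forms the row $a'_j=r_{j-1}^{-1}d_{2j-1}d_{2j}r_j$, with fresh $r_j$ as above.
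\end{itemize}
Finally, each party computes the prefix products of its verdict row in further variables. The party \emph{rejects} if the last of these is not $\tau$.

Each variable is stored in six qubits, and the four unused strings are read as $1\in G$. A variable is \emph{faulty} if it holds an unused string, or if it is deterministic and differs from the value prescribed by its parents. Let $\rej$ be the number of rejecting parties, and define
\[H_{\rm cl}=\#\{\text{faulty variables}\}+\rej.\]

\paragraph{The rings.}
Each ring is a circular version of Kitaev's domain-wall clock~\cite{KSV}. It has sites $y\in\mathbb Z_\ell$ of four qubits each. Site $y$ holds a sign $\sigma_y=\pm1$ and a color $c_y\in\{0,\dots,7\}$, and it holds a \emph{particle} if $c_y\ne0$. The group $G$ acts on the nonzero colors on the right, fixing $6$ and $7$.

The \emph{check} at $y$ requires $\sigma_y\sigma_{y+1}(-1)^{[c_y\ne0]}$ to equal $-1$ if $y=0$, and $+1$ otherwise. Let $N$ count the particles and $V$ the violated checks. Multiplying all the checks shows that $N+V$ is odd.

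The $Q$ extra output rows of party $i$ are its \emph{ring rows}. Concatenate them into $a_0,\dots,a_{\ell-1}$. The hop $K_y$ sends $(c_y,c_{y+1})=(c,0)$, with $c\ne0$, to $(0,c\cdot a_y)$, and it flips $\sigma_{y+1}$. It annihilates all other configurations. We make two modifications.
\begin{itemize}
\item $K_0$ acts only on color $1$, and annihilates the other colors.
\item For $0<j<Q$, the hop $K_{jR}$ carries a phase $e^{\mathrm i\theta_j}$ when $c=2$. Here $\theta_j=2^h/(3q)$ if bit $j$ of $z_i$ is the digit of weight $2^h$ in some $t$, and $\theta_j=s/(3q)$ if it is some $u$.
\end{itemize}
With $K=\sum_yK_y$, define
\[H_i=N+2V-\tfrac34-\tfrac18(K+K^\dagger).\]

The switch enters only through three hops in each ring, and the part of each such hop that depends on $s$ has norm at most $1/(3q)$. Since $q\ge W$, Property 1 of Theorem~\ref{thm:view} follows.

\subsection{Properties of the Classical Part}

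The number of faulty values of a variable does not depend on its parents. So the weight $e^{-b\cdot\#\{\text{faulty variables}\}}$ is proportional to the law of a \emph{noisy execution}, defined as follows. First draw a set $F$, which contains each variable independently with a known probability of at most $63e^{-b}$. Then run the circuit, giving each variable in $F$ a uniform faulty value.

Call a variable or a ring site \emph{revealed} if any of its qubits lies in $S$. From now on, the view contains $S$, the switch, and all revealed variables and sites in full. It suffices to sample this larger view.

Following the leakage diagrams of~\cite{DFZ}, we draw the shares and masks as the edges of a graph. A row is a path with vertices $0,\dots,R$, whose edges are its shares. We call vertices $0$ and $R$ its \emph{ends}. A mask $r_j$ joins vertex $j$ of the old row to vertex $j$ of the new row. At a product gate, it starts instead from vertex $2j$ of the concatenation, which is unambiguous because $R$ is odd. This graph has bounded degree, and distinct gate rows are at distance more than $R$.

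Let $R_0=\lceil R/10\rceil$. A \emph{defect} is a faulty variable, a connected set of $R_0$ revealed edges, or a run of $R_0$ consecutive revealed sites of a ring. We count ring $i$ as part of party $i$, so each defect involves at most two parties. Greedily choose a maximal family of defects with no variable or site in common, and let $B$ be the set of parties involved. We call the other parties \emph{honest}. By maximality, no defect lies entirely among the honest parties.

\begin{lemma}\label{lem:few}
If $p$ is a small enough absolute constant, then $\BP[|B|>j]\le e^{-Rj/2}$ for all $j\ge0$, and $\BP[B=\emptyset]\ge1/2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:params} and the bounded degree, the expected number of defects is at most $n^{O(1)}\big(e^{-b}+(O(p))^{R_0}\big)\le e^{-R}$. Disjoint defects occur independently, so $h$ disjoint defects exist with probability at most $e^{-Rh}$. If $|B|>j$, there are more than $j/2$ of them.
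\end{proof}

Now fix $F$ and $S$, and hence $B$. Call a row \emph{public} if it is a constant row, a verdict row, or the gate row of a message to or from $B$. Let $\Gamma$ consist of the public rows and all variables of the parties in $B$. In particular, $\Gamma$ determines $\rej$ and all the prefix variables of the verdicts.

A \emph{cluster} is a connected component of the revealed edges of honest parties. Each cluster has fewer than $R_0$ edges. For honest $i\le W$, let $\Delta_i$ consist of the ring rows of party $i$ and the clusters that meet them.

\begin{lemma}\label{lem:private}
Suppose $|B|\le n$. In the noisy execution, the joint law of the honest outputs, $\Gamma$, the clusters, and the $\Delta_i$ is that of the following experiment.
\begin{enumerate}
\item Draw a uniform $w=(x,\nu,z)$, which determines the honest outputs.
\item Generate $\Gamma$ from $\acc(w)$ and $z_B=(z_i)_{i\in B\cap[W]}$ alone.
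\item Generate the clusters that meet no ring row from $\Gamma$ alone.
\item Independently for each honest $i\le W$, generate $\Delta_i$ from $z_i$ alone.
\end{enumerate}
Steps 2--4 take polynomial time.
\end{lemma}

\begin{proof}
Give each vertex $v$ the \emph{label} $\pi(v)$, the product of the shares before it in its row. Consider a row of an honest party, other than a constant row. Its interior labels are uniform and independent, given its value and all earlier variables. This is clear for a random gate, and in the other cases it holds because label $j$ ends in the fresh factor $r_j$. The values of later honest rows are computed from values only, and the parties in $B$ read only public rows. Call the interior vertices of non-public honest rows \emph{free}. It follows that the free labels are independent and uniform, given $\Gamma$ and the values of all rows.

At the level of values, the honest parties follow the protocol. The parties in $B$ form an adversary, which turns each incoming value into a uniform row with that value, runs their noisy circuits, and sends the values of their outgoing rows. Apply Theorem~\ref{thm:bgw}. Because some party is honest, $w$ is uniform and independent of the simulator's choice of inputs and of its randomness. The honest verdict rows are uniform rows with value $\tau^{\acc}$. This gives Steps 1 and 2.

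Now condition on $\Gamma$ and on all values, and consider one cluster. It meets at most one gate row. If this is the row of a product gate with input values $g$ and $g'$, multiply the cluster's labels in the second input strip on the left by $g$. The free labels stay uniform. Every edge from $v$ to $v'$ in the cluster now has value $\pi(v)^{-1}\pi(v')$. So the law of the cluster is determined by its non-free labels, up to a common left factor.

If the cluster meets a public row, then all the rows it meets have the value of that row, and $\Gamma$ determines its non-free labels. Otherwise, its non-free vertices are ends of rows, and we claim that they all have the same label. Assign position $j$ to vertex $j$ of a row, except in the two input strips of a product gate that the cluster meets, where we use $j/2$ and $(R+j)/2$. An edge changes position by at most $1$. Ends have position $0$, $R/2$, or $R$, and ends at the same position have the same label. The cluster is too small to contain two of these positions, which proves the claim. So the law of such a cluster depends only on its shape.

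Distinct clusters use distinct free labels, which gives Step 3. Finally, $\Delta_i$ is a function of end labels determined by $z_i$, and of free labels that are used nowhere else. This gives Step 4.
\end{proof}

\subsection{Properties of the Rings}

Once $s$ and the classical variables are fixed, $H_i$ acts on ring $i$ alone. Let $v_1,v_2,v_3$ be the values of $t+su$ for the three registers of $z_i$, and define
\[\theta=\sum_j\theta_jz_{i,j}=\frac{v_1+v_2+v_3}{3q}\in[0,1],\qquad e(\theta)=\frac{1-\cos(\theta/\ell)}4.\]

\begin{lemma}\label{lem:spectrum}
For all values of the variables, $\tr e^{-bH_i}\le15\ell$. If party $i$ is honest, then
\[\big\|e^{-bH_i}-e^{-b\,e(\theta)}|\psi\rangle\langle\psi|\big\|_1\le e^{-\Omega(R)},\qquad\text{where}\quad |\psi\rangle=\frac1{\sqrt{2\ell}}\sum_{h=0}^{2\ell-1}e^{-\mathrm i\theta h/\ell}K^h|0\rangle.\]
Here $|0\rangle$ is a configuration with no violated check and a single particle, of color $1$, at site $0$. The vector $\psi$ is an eigenvector of $H_i$ with eigenvalue $e(\theta)$.
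\end{lemma}

\begin{proof}
The hops preserve $N$ and every check. On configurations with $N$ particles, row sums give $\|K+K^\dagger\|\le2N$, so $H_i\ge\frac34N+2V-\frac34$. Since $N+V$ is odd, this is at least $\frac34$ unless $(N,V)=(1,0)$. Those other sectors contribute at most $16^\ell e^{-3b/4}\le e^{-b/2}$ to the trace. The sector $(1,0)$ has dimension $14\ell$, and there $H_i=\frac14-\frac18(K+K^\dagger)\ge0$. This proves the first claim.

Suppose party $i$ is honest. A particle that leaves site $0$ with color $1$ reaches site $jR$ with color $1\cdot g_j=1+z_{i,j}$. It returns to site $0$ with color $1$, with total phase $\theta$, and with every sign flipped. So its orbit is a cycle of length $2\ell$, and $K^{2\ell}|0\rangle=e^{2\mathrm i\theta}|0\rangle$. On this cycle, $K$ has eigenvalues $e^{\mathrm i(\theta+\pi j)/\ell}$ for $0\le j<2\ell$, and $\psi$ is the eigenvector with $j=0$.

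Since $K_0$ blocks the other colors, the rest of the sector splits into paths with $\ell$ vertices. On these, $K+K^\dagger$ has eigenvalues $2\cos\frac{\pi j}{\ell+1}$ for $1\le j\le\ell$. Hence every eigenvalue of $H_i$ in this sector, other than $e(\theta)$, is at least $\frac14(1-\cos\frac2\ell)=\Omega(\ell^{-2})$. The second claim now follows from $b/\ell^2=\Theta(R)$.
\end{proof}

For honest $i\le W$, let $\Lambda_i(z_i,s)$ be the unnormalized view of ring $i$ and of the clusters in $\Delta_i$. That is, it is the expectation, over Step 4 of Lemma~\ref{lem:private}, of the projector onto the values of those clusters, tensored with the partial trace of $e^{-bH_i}$ over the unrevealed sites. The next lemma is where we use that the Hamiltonian is quantum.

\begin{lemma}\label{lem:ring}
For each $s\in\{0,1\}$ and uniform $z_i$,
\[\big\|\BE_{z_i}\big[(\chi(z_i)-s)\,\Lambda_i(z_i,s)\big]\big\|_1\le e^{-\Omega(R)}.\]
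\end{lemma}

\begin{proof}
By Lemma~\ref{lem:spectrum} and the bound $|\chi|\le28q^3$, we may replace $e^{-bH_i}$ by $e^{-b\,e(\theta)}|\psi\rangle\langle\psi|$. Let $|h\rangle$, for $h\in\mathbb Z_{2\ell}$, be the configurations along the cycle. Then $|\psi\rangle\langle\psi|$ is a sum of $4\ell^2$ entries, and it suffices to bound the contribution of each one. Up to taking adjoints, an entry has the form
\[\frac1{2\ell}\,e^{-\mathrm i\theta d/\ell}\cdot(\text{phases of the $d$ hops after $h$})\cdot|h+d\rangle\langle h|,\qquad 0\le d\le\ell.\]
The two configurations differ in $d$ consecutive signs. So the partial trace vanishes unless those sites are all revealed, which forces $d<R_0$. Let $I$ be the $d+1$ sites that the particle visits. For fixed $s$, the entry is a function of $\theta$ and of the particle's colors along $I$.

We claim that the joint law of these colors and of the clusters in $\Delta_i$ depends on at most one bit of $z_i$. On ring row $j$ and its incoming strip, multiply all labels on the left by $g_{j-1}$, and give vertex $l$ the position $(j-1)R+l\in\mathbb Z_\ell$. The free labels remain independent and uniform, and every end at position $jR$ now has label $g_j$. Identify site $(j-1)R+l$, for $0\le l<R$, with vertex $l$ of ring row $j$. The color at site $y$ is then $1\cdot\pi(y)$. The set $I$ and the clusters that meet it span fewer than $3R_0<R$ positions, so their ends have at most one position $jR$. Their joint law therefore depends only on $g_j$. The remaining clusters are independent of these, and their laws depend only on their shapes, as in the proof of Lemma~\ref{lem:private}. This proves the claim, with $j$ depending only on $h,d$, and $S$.

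So the entry contributes $e^{-b\,e(\theta)}$ times an operator of trace norm at most $1$, which depends on $z_i$ only through $\theta$ and one fixed register, say the first. Condition on that register and on $v_2,v_3$. This fixes the operator. If $v_2,v_3<q$, then by independence and Propositions~\ref{prop:xi} and~\ref{prop:maj}, the conditional mean of $\chi$ is $\Maj_3(\xi,s,s)=s$, so the contribution is zero. Otherwise $\theta\ge1/3$, and $e^{-b\,e(\theta)}=e^{-\Omega(b/\ell^2)}=e^{-\Omega(R)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:view}}

It remains to prove Property 2. Given $S$, $s$, and a noisy execution, let $\Lambda$ be $e^{-b\cdot\rej}$ times the projector onto $S$ and the revealed variables, tensored with the partial traces of all the $e^{-bH_i}$ over unrevealed sites. By Lemma~\ref{lem:spectrum}, $\tr\Lambda\le(15\ell)^W$. The view that we must sample is proportional to
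\[\cV=\sum_{s}(1+\gamma)^{-s}\,|s\rangle\langle s|\otimes\BE[\Lambda].\]

For fixed $F,S$ with $|B|\le n$, let $\Lambda(z,s)$ be the mean of $\Lambda$ given $z$ and $\acc=1$, in the experiment of Lemma~\ref{lem:private}. By that lemma,
\begin{equation}\label{eq:factor}
\Lambda(z,s)=\Lambda_0(z_B,s)\otimes\bigotimes_{i\in[W]\setminus B}\Lambda_i(z_i,s),
\end{equation}
where $\Lambda_0$ is positive and has trace at most $(15\ell)^{|B\cap[W]|}$. We compare $\cV$ with
\[\cV^*=\sum_s|s\rangle\langle s|\otimes\BE_{F,S}\Big[\mathbf 1\big[|B|\le W/10\big]\;\BE_z\,\Lambda(z,s)\Big],\]
in which $z$ is uniform and $\gamma$ does not appear.

\begin{lemma}\label{lem:close}
We have $\|\cV/\alpha-\cV^*\|_1\le e^{-\Omega(RW)}$.
\end{lemma}

\begin{proof}
Fix $s$, and split $\BE[\Lambda]/\alpha$ into four cases. Recall that $1/\alpha\le2^{n+2}$. In the first three cases, the trace norm is at most $(15\ell)^W$ times the following quantities.
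\begin{itemize}
\item If $|B|>n$, it is $2^{n+2}e^{-Rn/2}$, by Lemma~\ref{lem:few}.
\item If $|B|\le n$ and $\acc=0$, it is $2^{n+2}e^{-2bn}$, because every honest party rejects.
\item If $W/10<|B|\le n$ and $\acc=1$, it is $2e^{-RW/20}$. This uses Lemma~\ref{lem:few} and the bound $\BP[\acc=1\mid F,S]\le2\alpha$ from~\eqref{eq:tilt}.
\end{itemize}
By~\eqref{eq:params}, all three contributions are $e^{-\Omega(RW)}$.

In the last case, $|B|\le W/10$ and $\acc=1$. Fix $F$ and $S$. By~\eqref{eq:tilt} and the identity $(1+\gamma)^s=1+\gamma s$, the contributions to $\cV/\alpha$ and to $\cV^*$ differ by
\[\frac{\BE_z\big[(1+\gamma\Phi(z))\Lambda(z,s)\big]}{1+\gamma s}-\BE_z\,\Lambda(z,s)=\frac{\gamma}{1+\gamma s}\,\BE_z\big[(\Phi(z)-s)\Lambda(z,s)\big].\]
Expand $\Phi-s$ by Proposition~\ref{prop:maj}. Each set $J$ in the expansion contains at least $2W/5$ honest indices. By~\eqref{eq:factor}, the expectation factors over the honest indices, and by Lemma~\ref{lem:ring}, each honest index in $J$ contributes a factor of trace norm $e^{-\Omega(R)}$. The other factors, the coefficients $c_J$, and the number of sets $J$ together contribute $(q\ell)^{O(W)}$. The total is $e^{-\Omega(RW)}$.
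\end{proof}

When $B=\emptyset$, $\acc=1$, and $z=0$, no party rejects and every ring has a state of energy $e(0)=0$. Hence
\begin{equation}\label{eq:mass}
\tr\cV^*\ge\tfrac12(2q)^{-3W}.
\end{equation}
By Lemma~\ref{lem:close}, the normalizations of $\cV$ and $\cV^*$ are then within $e^{-\Omega(RW)}$ of each other.

We sample the normalization of $\cV^*$ by rejection. Draw $F$ and $S$, draw $s$ and $z$ uniformly, and start over if $|B|>W/10$. Run Steps 2--4 of Lemma~\ref{lem:private} with $\acc=1$. No satisfying assignment is needed for this. We now know $\rej$, the revealed variables, and all ring rows, so we can compute each $e^{-bH_i}$ in time $2^{O(\ell)}$. Accept with probability
\[e^{-b\cdot\rej}\prod_{i=1}^W\frac{\tr e^{-bH_i}}{15\ell}.\]
On acceptance, output $S$, $s$, the revealed variables, and the normalized reduced states of the rings. Each of these states has at most $4\ell=O(\sqrt\beta)$ qubits. By~\eqref{eq:mass}, the expected number of trials is $(q\ell)^{O(W)}=(1/\eps)^{O(1)}$. This proves Theorem~\ref{thm:view}. \qed

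\section{Upper Bounds}

In this section we prove Theorem~\ref{thm:upper}. As in~\cite{BLMT,Nar}, we replace an exponential of $\ad_{H_0}=[H_0,\cdot\,]$ by a flat polynomial. We save a factor of $\beta$ in the degree by meeting in the middle, as in Bennett's method for free energy differences~\cite{Ben}. It is then enough to approximate $e^{-x/2}$, with an error that may grow like $e^{-x}$ on the negative axis. A truncated Laguerre series does this.

\begin{lemma}\label{lem:laguerre}
For $0<\eta\le1$ and $d\ge1$, there is a polynomial $f_d$ of degree at most $d$ such that, for all real $x$,
\[|f_d(x)-e^{-x/2}|\le\frac3\eta\,e^{-\eta d/3}\max\big(e^{-x},e^{\eta x/2}\big).\]
Its coefficient of $x^j$ is at most $\binom dj\eta^j/j!$ in absolute value.
\end{lemma}

\begin{proof}
Write $\exp\big(-\eta x\frac\zeta{1-\zeta}\big)=\sum_{i\ge0}\mathcal L_i(x)\zeta^i$, where $\mathcal L_i$ is a polynomial of degree at most $i$. At $\zeta_0=1/(1+2\eta)$, the left side is $e^{-x/2}$. Let $f_d=\sum_{i\le d}\mathcal L_i\zeta_0^i$.

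On the circle $|\zeta|=1/(1+\eta)$, the real part of $\zeta/(1-\zeta)$ lies in $[-\frac12,\frac1\eta]$. Cauchy's estimate gives $|\mathcal L_i(x)|\le(1+\eta)^i\max(e^{-x},e^{\eta x/2})$. Since $(1+\eta)\zeta_0\le1-\eta/3$, summing over $i>d$ proves the error bound. The coefficient bound follows from $\zeta_0\le1$, because the coefficients of $(\zeta/(1-\zeta))^j$ up to degree $d$ are nonnegative and sum to $\binom dj$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Pi_\pm=(I\pm E)/2$ and $Z_\pm=\tr(\Pi_\pm e^{-\beta H_0})$. Choose a Hermitian unitary $A$ on the support of $E$ with $AEA=-E$. Since $\|AH_0A-H_0\|=O(1)$, we have $|\log(Z_+/Z_-)|=O(\beta)$, and so $\tr(\rho\Pi_\pm)\ge e^{-O(\beta)}$. Also,
\[\frac{\tr(\rho\Pi_-)}{\tr(\rho\Pi_+)}=e^{2\beta\lambda}\,\frac{Z_-}{Z_+}.\]
For Part 2, estimate the left side by Pauli measurements on the support of $E$, and compute $Z_\pm$ by brute force.

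For the other parts, take a joint eigenbasis of $E$ and $H_0$, and let $e_u$ be the $H_0$-energy of the basis vector $u$. Let $\mu_\pm$ be the measure that puts mass $\rho_{uu}|A_{vu}|^2$ at $x=\beta(e_v-e_u)$, for each $u$ in the range of $\Pi_\pm$ and each $v$. Then $d\mu_-(-x)=e^{2\beta\lambda-x}\,d\mu_+(x)$. Therefore,
\begin{equation}\label{eq:bennett}
\int f\,d\mu_-=e^{2\beta\lambda}\int f\,d\mu_+\qquad\text{for $f(x)=e^{-x/2}$ and for $f(x)=\min(1,e^{-x})$.}
\end{equation}
The mass of $\mu_\pm$ is $\tr(\rho\Pi_\pm)$. After normalization, its second moment is at most $\beta^2\|[H_0,A]\|^2=O(\beta^2)$. So the integrals in~\eqref{eq:bennett} are at least $e^{-O(\beta)}$, and it suffices to estimate them to additive error $\delta=\eps e^{-O(\beta)}$.

For Part 3, measure $E$, run phase estimation for $H_0$, apply $A$, and run phase estimation again. With precision $O(\delta/\beta)$ and failure probability $O(\delta)$, this takes time $\poly(m,\beta/\delta)$. It gives the sign $\pm$ together with an approximate sample from the normalization of $\mu_\pm$. The function $\min(1,e^{-x})$ is bounded and $1$-Lipschitz, so $O(\delta^{-2})$ copies suffice.

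For Part 1, note that for every polynomial $f$,
\begin{equation}\label{eq:moment}
\int f\,d\mu_\pm=\tr\big(\rho\,\Pi_\pm A\;f(\beta\ad_{H_0})(A)\big).
\end{equation}
After $i$ commutators, each Pauli string in the expansion of $\ad_{H_0}^i(A)$ has weight at most $k(i+1)$. The terms of $H_0$ that overlap it have coefficients of total size at most $k(i+1)$. So the expansion of $\ad_{H_0}^j(A)$ has coefficients of total size $O((2k)^jj!)$.

Set $\eta=1/(4k\beta)$. Applying~\eqref{eq:moment} to even powers gives $\int\cosh(\eta x)\,d\mu_\pm=O(1)$. We also have $\int e^{-x}d\mu_\pm\le e^{2\beta}$. By Lemma~\ref{lem:laguerre}, replacing $e^{-x/2}$ by $f_d$ changes each integral by at most $\delta/2$, for some $d=O(\beta\log(e^\beta/\eps))$.

For $f=f_d$, the observable in~\eqref{eq:moment} expands into Pauli strings with coefficients of total size $O\big(\sum_j\binom dj2^{-j}\big)=O(2^d)$. We sample from this expansion. Choose $j\le d$ uniformly, and choose uniformly one Pauli string of $A$ and one of $\Pi_\pm A$. For $i=0,\dots,j-1$, choose an overlapping term $P$ of $H_0$ with probability $|h_P|/(k(i+1))$, and return $0$ with the remaining probability. Measure the resulting Pauli string one qubit at a time, and multiply the outcome by its coefficient divided by the probability of these choices. This gives an unbiased estimator of size $2^{O(d)}$, in time $\poly(m,d)$. Averaging over $2^{O(d)}\delta^{-2}=(e^\beta/\eps)^{O(\beta)}$ copies proves Part 1.
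\end{proof}

\section{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\varphi$, take $H$ from Theorem~\ref{thm:view}, and encode it by Lemma~\ref{lem:hide} with the same $p$. The locality and width of $\tilde H$ are bounded by absolute constants, which we take as $k$ and $C_0$. Let $H_0=\tilde H/C_0$, so that $\beta H_0=b\tilde H$. Let $E$ be the encoding of $2s-1$, and let
\[\lambda=\frac{\log(1+\gamma)}{2\beta}.\]
This is an instance of Problem~\ref{prob} with $m=n^{O(1)}$, and its Gibbs state is the encoding of the state proportional to $(1+\gamma)^{-s}e^{-bH}$. If $\varphi$ is unsatisfiable, then $\lambda=0$. Otherwise, $\lambda\ge\sqrt\eps/(4\beta)>2\eps$.

Run the learning algorithm on $H_0$ and $E$. Whenever it starts on a new copy, draw a view from the sampler of Theorem~\ref{thm:view}, and answer its measurements by Lemma~\ref{lem:hide}. Stop it after $T$ steps. The expected time is $T\cdot(1/\eps)^{O(1)}$, since $n$ and $2^{\sqrt\beta}$ are at most $1/\eps$.

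If $c$ is small enough, the sampling errors over all the copies sum to $o(1)$. So with probability at least $2/3-o(1)$, the estimate exceeds $\eps$ exactly when $\varphi$ is satisfiable. A constant number of repetitions, with a cutoff on the running time, gives a bounded-error algorithm.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $\beta=\lceil\log^6n\rceil$, and note that an algorithm uses no more copies than steps.

For Part 1, we may assume that $\kappa\ge0$. Take $L=\beta^{h}$, where the constant $h\ge2$ exceeds the degree of the polynomial in $e^{\poly(\beta)}$. The running time is then $(1/\eps)^{O(\beta^\kappa)}$. This is quasi-polynomial in $n$, and it is below the bound on copies in Theorem~\ref{thm:main}, because $\log L=O(\log\beta)$ and $\kappa<1/3$.

For Part 2, take $L=e^{\beta^{1/7}}=n^{o(1)}$. The running time is $(1/\eps)^{O(1)}=2^{n^{o(1)}}$, while Theorem~\ref{thm:main} allows $(1/\eps)^{c\beta^{2/21}}$ copies.
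\end{proof}

\end{document}
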